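\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Diagonal Gaussian Mixture Models with Unknown Axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tensor methods for diagonal Gaussian mixtures require the coordinate system in which the covariances are diagonal. This paper asks what is lost when that system is unknown. We give a polynomial time algorithm that recovers the axes and all other parameters of a generic mixture from its first three moments, for $3\le r\le (d+1)/6$ components in dimension $d$. We then prove that, for every fixed order $m\ge3$, large $d$ and $r\ge3$, the moments of order at most $m$ identify a generic mixture with unknown axes exactly when they identify it with known axes. In particular, in large dimension three moments suffice if and only if $r\le d+1$ and $r\neq2$.
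\end{abstract}

\maketitle

\section{Introduction}

Let $z\in\R^d$ follow a Gaussian mixture with weights $\omega_i>0$, means $\mu_i$ and covariance matrices $\diag(v_{i1},\ldots,v_{id})$, for $i=1,\ldots,r$. The coordinates of $z$ are independent within each component, so
\begin{equation}\label{eq:offdiag}
\mathbb{E}[z_{j_1}\cdots z_{j_m}]=\Big(\sum_{i=1}^r\omega_i\mu_i^{\otimes m}\Big)_{j_1\ldots j_m}
\quad\text{for distinct } j_1,\ldots,j_m .
\end{equation}
Guo, Nie and Yang \cite{GNY21,GNY24} built learning algorithms on this identity. They discard the moments with a repeated label, decompose the remaining incomplete tensor, and then find the variances from linear equations.

This method has to know which moments to discard, and that depends on the coordinate system. Suppose that we only observe $y=Az$, where $A=(a_1,\ldots,a_d)$ is an unknown invertible matrix. Then
\begin{equation}\label{eq:model}
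y\sim\sum_{i=1}^r\omega_i\,\mathcal N(A\mu_i,\Sigma_i),\qquad \Sigma_i=\sum_{j=1}^d v_{ij}\,a_ja_j^T .
\end{equation}
We call the lines spanned by the $a_j$ the \emph{axes} of the mixture. In general, every entry of the moment tensor $M_m:=\mathbb{E}[y^{\otimes m}]$, $m\ge2$, now involves the variances, and nothing like \eqref{eq:offdiag} can be read off. We study the following question.

\begin{quote}
\emph{Do low order moments reveal the axes, and how many components are lost by not knowing the axes in advance?}
\end{quote}

A mixture is \emph{identifiable with unknown axes} from $M_1,\ldots,M_m$ if no other mixture \eqref{eq:model} with $r$ components has these moments. It is \emph{identifiable with known axes} if no other such mixture with the same $A$ has them.

Some assumption on the covariances is needed at order three. With unrestricted covariances, a generic mixture of $r\ge2$ Gaussians is never determined by $M_1,M_2,M_3$; see \cite{ARS} and Remark~\ref{rem:last}. We show that the mere existence of common axes restores identifiability once there are three components.

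\subsection*{Related Work}
The model \eqref{eq:model} is classical. For orthogonal $A$, its covariances have common principal components \cite{Flury}, and it is one of the standard models for clustering \cite{CG}. For general $A$, it is the semi-tied covariance model of speech recognition \cite{Gales}. It is usually fitted by local maximization of the likelihood. We are not aware of earlier guarantees for recovering it, with generic means, from moments of a fixed order.

Third moments are known to suffice for spherical mixtures with linearly independent means \cite{HK}, and for diagonal mixtures with known axes \cite{AHK,GNY21}. The algorithm of \cite{GNY21} allows $r\le d/2-1$, and that of \cite{GNY24} allows $r$ of order $d^{\lfloor (m-1)/2\rfloor}$ at order $m$. Mesters and Zwiernik \cite{MZ} identify an unknown linear transformation from prescribed zeros in a moment or cumulant tensor of $z$. At order four, this covers generic mixtures with equal means. For generic means there are no such zeros.

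For unrestricted covariances, Ge, Huang and Kakade \cite{GHK} use moments up to order six and allow $r$ of order $\sqrt d$. Garg, Kayal and Saha \cite{GKS} and Bafna et al.\ \cite{BHKX} treat zero means; the latter work reaches $r=\widetilde O(d)$ at order six. Blomenhofer and Casarotti \cite{BC} prove finite identifiability at order $m\ge5$ for $r$ up to $(2+o(1))d^{m-2}/m!$. These results assume generic or smoothed covariances. They do not apply to \eqref{eq:model}, which is a set of measure zero for $r\ge3$ and $d\ge2$.

Our algorithm uses Koszul flattenings. These go back to Strassen \cite{Strassen} and were used for tensor decomposition in \cite{OO,KMW}. Its second step decomposes a tensor whose rank exceeds its dimensions, a task also studied by Koiran \cite{Koiran}; we claim no novelty for that subproblem. Our uniqueness proof compares the tangent spaces of two decompositions, as in \cite{CO}, and uses the stationarity argument of \cite{Adl,Nen,BC}.

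\subsection*{Contributions}
The first result is algorithmic. For $3\le r\le(d+1)/6$, generic $(\omega,\mu,v)$ and every $A$, Algorithm~\ref{alg:main} recovers the mixture and its axes from $M_1,M_2,M_3$ by linear algebra (Theorem~\ref{thm:alg}). The number of components is thus still linear in $d$. The error in the output is locally linear in the error in the moments (Theorem~\ref{thm:error}).

The second result concerns all orders. Fix $m\ge3$ and let $d$ be large. For $r\ge3$, generic identifiability with unknown axes is equivalent to generic identifiability with known axes (Theorem~\ref{thm:transfer}). It holds for $3\le r\le\sum_{s\le m-2}\binom ds$ and fails for $r>\binom{d+m-2}{m-2}$ (Theorem~\ref{thm:range}). Both bounds are $(1+o(1))d^{m-2}/(m-2)!$, and for $m=3$ both equal $d+1$.

Section~\ref{sc:pre} collects the tools. Section~\ref{sc:alg} develops the algorithm, and Section~\ref{sc:err} gives its error analysis. Section~\ref{sc:id} proves the identifiability theorems.

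\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
We write $[d]=\{1,\ldots,d\}$. A property is \emph{generic} if it holds outside a proper algebraic subset. The weights always sum to one. We identify vectors with linear forms and symmetric tensors with forms, so that $a^2$ stands for $aa^T$. For a symmetric tensor $T$ of order three, $T(u)$ is the matrix obtained by contracting one index with $u$.

We often use the following elementary fact. If $N$ polynomials are linearly independent, then their evaluation vectors at any number $N'\le N$ of generic points are linearly independent.

\subsection*{Koszul flattenings}
For a triple $S=(S_0,S_1,S_2)$ of matrices of equal size and a triple $x=(x_0,x_1,x_2)$, let
\[
S\times x:=(S_1x_2-S_2x_1,\ S_2x_0-S_0x_2,\ S_0x_1-S_1x_0).
\]
On triples of vectors, $x\mapsto S\times x$ is the \emph{Koszul flattening} of $S$. Denote its kernel by $\cK(S)$. Take a matrix whose columns form a basis of $\cK(S)$ and cut it into three row blocks. The resulting triple is denoted by $S^+$. Transposes, and products with a single matrix or vector, act on each member of a triple.

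If $D$ is a triple of diagonal matrices and $D_0$ is invertible, then
\begin{equation}\label{eq:koszul}
\sum_{s=0}^2D_s(D\times x)_s=0,\qquad \cK(D)=\{D\zeta:\zeta\in\R^d\}.
\end{equation}

\subsection*{Generic translates of a subspace}
The next lemma is due to \AA dlandsvik, Nenashev, and Blomenhofer and Casarotti; see \cite[Section~3]{BC}. We recall the proof for the form needed here.

\begin{lemma}\label{lem:translates}
Let $L$ be an irreducible module of a connected complex algebraic group, and let $U\subseteq L$ be a subspace of dimension $e$. If $(r+e)e\le\dim L$, then the sum $g_1U+\cdots+g_rU$ is direct for generic group elements $g_i$.
\end{lemma}

\begin{proof}
Let $\kappa_s$ be the generic dimension of $U\cap(g_1U+\cdots+g_sU)$. We need $\kappa_{r-1}=0$. Otherwise, as the sequence is nondecreasing and bounded by $e$, we have $\kappa_s=\kappa_{s+1}>0$ for some $s<r+e$. The intersection is then unchanged by adding a generic translate, hence also by replacing one $g_i$ with a new generic element. So it does not depend on the generic tuple $(g_1,\ldots,g_s)$. The vectors that lie in the generic sum of $s$ translates therefore form a nonzero submodule. It equals $L$, which contradicts $se<\dim L$.
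\end{proof}

\section{Tensor Decompositions with Unknown Axes}\label{sc:alg}

In this section $k:=r-1\ge2$ and $d\ge6k+5$. Let $C$ and $T$ be the second and third central moments of $y$. Put
\[
\tilde\mu_i=A\mu_i-M_1,\quad \cF_s=\sum_i\omega_i\tilde\mu_i^{\,s},\quad
\delta_j=\sum_i\omega_iv_{ij},\quad b_j=\sum_i\omega_iv_{ij}\tilde\mu_i .
\]
The formulas for Gaussian moments give
\begin{equation}\label{eq:CT}
C=\cF_2+\sum_{j=1}^d\delta_ja_j^2,\qquad T=\cF_3+3\sum_{j=1}^da_j^2b_j .
\end{equation}
Let $V$ be the span of the $\tilde\mu_i$. We first compute $V$, then the axes modulo $V$, and finally the remaining parameters.

Define $d\times k$ matrices $P,Q$ by
\[
AP=(\tilde\mu_1,\ldots,\tilde\mu_k),\qquad Q_{ji}=\omega_i(v_{ij}-v_{rj}),
\]
and denote their rows by $\alpha_j^T$ and $\beta_j^T$. Since $\sum_i\omega_i\tilde\mu_i=0$, we have $V=\range(AP)$ and $b_j=AP\beta_j$. For fixed weights, the linear map $(\mu,v)\mapsto(P,Q,\delta)$ is onto. Hence $(P,Q,\delta)$ is generic when $(\omega,\mu,v)$ is.

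For $u_1,u_2\in\R^d$, consider the triple $S:=(C,T(u_1),T(u_2))$. By \eqref{eq:CT},
\begin{equation}\label{eq:slices}
A^{-1}S_sA^{-T}=D_s+U_sQP^T+PQ^TU_s+PL_sP^T .
\end{equation}
Here the $k\times k$ matrices $L_s$ come from $\cF_2$ and $\cF_3$, and
\begin{gather*}
D_0=\diag(\delta),\qquad U_0=0,\\
D_s=\diag(Qh_s),\quad U_s=\diag(A^Tu_s),\quad h_s=P^TA^Tu_s\qquad(s=1,2).
\end{gather*}
Let $W:=D\times U=(D_1U_2-D_2U_1,\,-D_0U_2,\,D_0U_1)$. We use the following conditions.
\begin{itemize}
\item[(i)] The matrix $\Gamma:=(D_0P,D_1P,D_2P,W_0Q,W_1Q,W_2Q)$ has rank $6k$.
\item[(ii)] For some $\zeta\in\ker\Gamma^T$, the matrix $(P,\diag(D_0\zeta)Q,\diag(D_1\zeta)Q)$ has rank $3k$.
\item[(iii)] The matrix with the six blocks $D_sD_tP$, $0\le s\le t\le2$, has rank $6k$, and $D_1D_0^{-1}$ has distinct diagonal entries.
\item[(iv)] Any $k$ rows of $P$ are independent. Moreover, the system
\[
\textstyle\sum_{i=1}^kP_{ji}\psi_i=\beta_jc_j\qquad(j\in[d]),
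\]
in quadratic forms $\psi_i$ and linear forms $c_j$ of $k$ variables, has only the zero solution.
\end{itemize}

\begin{lemma}\label{lem:generic}
Conditions (i)--(iv) hold for generic $(P,Q,\delta,A^Tu_1,A^Tu_2)$.
\end{lemma}

\begin{proof}
We may take $A=I_d$. Each condition amounts to the nonvanishing of polynomials. For (ii), note that under (i) the space $\ker\Gamma^T$ is the range of the polynomial matrix $\det(\Gamma^T\Gamma)I_d-\Gamma\operatorname{adj}(\Gamma^T\Gamma)\Gamma^T$. It therefore suffices to give real examples.

For (i)--(iii), fix independent $h_1,h_2\in\R^k$ and choose $Q,\delta,u_1,u_2$ generically. This defines $D$ and $W$. We shall choose $P$ so that $P^Tu_s=h_s$. Up to signs, the $j$th row of $\Gamma$ lists the values at $(\alpha_j,\beta_j,\delta_j,u_{1j},u_{2j})$ of the entries of
\[
\delta\alpha,\quad(h_1^T\beta)\alpha,\quad(h_2^T\beta)\alpha,\quad
\big((h_1^T\beta)u_2-(h_2^T\beta)u_1\big)\beta,\quad\delta u_2\beta,\quad\delta u_1\beta .
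\]
These $6k$ polynomials are linearly independent. In particular, any $3k$ rows of $(W_0Q,W_1Q,W_2Q)$ are independent. So a vector $\zeta$ orthogonal to its columns can be prescribed freely on any $d-3k\ge5$ coordinates.

Take a generic such $\zeta$. It has no zero entry. The last five rows of
\[
(D_0\zeta,\ D_1\zeta,\ D_2\zeta,\ u_1,\ u_2)
\]
are independent, because this is so when $\zeta$ ends with $(1,1,1,0,0)$. Choose the first $d-5$ rows of $P$ generically, and solve for the last five rows so that
\[
P^TD_s\zeta=0\quad(s=0,1,2),\qquad P^Tu_s=h_s\quad(s=1,2).
\]
Then $\Gamma^T\zeta=0$.

The three rank conditions already hold on the first $d-5\ge6k$ rows. For (i), use the polynomials above. For (iii), use the independence of the products of an entry of $\alpha$ with a quadratic monomial in $\delta,h_1^T\beta,h_2^T\beta$. For (ii), the entries of $\delta\beta$ and $(h_1^T\beta)\beta$ are independent. So $\diag(\zeta)(D_0Q,D_1Q)$ has rank $2k$ on these rows, and the generic rows of $P$ raise the rank by $k$. The numbers $h_1^T\beta_j/\delta_j$ are generic, hence distinct.

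The first part of (iv) is clear. For the second, let each unit vector of $\R^k$ occur at least three times among the $\alpha_j$. Let the $\beta_j$ be pairwise independent, which is possible as $k\ge2$. Then each $\psi_i$ has three pairwise independent linear factors. Hence $\psi_i=0$, and so $c_j=0$.
\end{proof}

The next lemma finds $V$ without any information about the axes.

\begin{lemma}\label{lem:V}
Assume (i) and (ii). Then $\dim\cK(S)=d-6k$, and for generic $x\in\cK(S)$ the matrices $T(x_0),T(x_1)$ have rank $2k$ and satisfy
\begin{equation}\label{eq:V}
V=\range T(x_0)\cap\range T(x_1).
\end{equation}
\end{lemma}

\begin{proof}
Replacing $x$ and $u_s$ by $A^Tx$ and $A^Tu_s$, we may take $A=I_d$. Put $\xi=P^Tx$ and $\eta=Q^T(U\times x)+L\times\xi$. By \eqref{eq:slices},
\[
S\times x=D\times x+U\times Q\xi+P\eta .
\]
If this vanishes, multiply its $s$th member by $D_s$ and sum. By \eqref{eq:koszul},
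\[
\sum_sD_sP\eta_s+\sum_sW_sQ\xi_s=0 .
\]
Condition (i) gives $\xi=\eta=0$. Thus $D\times x=0$ and $x=D\zeta$ for some $\zeta$. For $x=D\zeta$, the equations $\xi=\eta=0$ say exactly that $\Gamma^T\zeta=0$. Therefore $\cK(S)=\{D\zeta:\Gamma^T\zeta=0\}$.

Since $P^Tx_s=0$, formula \eqref{eq:CT} reduces to
\[
T(x_s)=\diag(x_s)QP^T+PQ^T\diag(x_s).
\]
The rank condition in (ii) holds for generic $\zeta\in\ker\Gamma^T$. For such $\zeta$ and $s=0,1$, the matrix $T(x_s)$ has the same range as $(P,\diag(x_s)Q)$. These two ranges meet in $\range P$.
\end{proof}

Let the columns of $N$ be an orthonormal basis of $V^\perp$. Define the triples
\begin{equation}\label{eq:XY}
\bar S:=N^TSN,\qquad X:=\big((\bar S^+)^T\big)^+,\qquad Y:=X^+ .
\end{equation}
Write $a_j=a_j^\perp+c_j$, with $a_j^\perp\in V^\perp$ and $c_j\in V$.

\begin{lemma}\label{lem:axes}
Assume (iii). Then $Y_0$ is invertible, and $Y_1Y_0^{-1}$ has $d$ distinct real eigenvalues. Its eigenvectors $p_1,\ldots,p_d$ can be ordered so that $NX_0p_j$ is a nonzero multiple of $a_j^\perp$.
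\end{lemma}

\begin{proof}
Put $V_0=\range P$ and $V_1=D_0V_0+D_1V_0+D_2V_0$. By (iii), this sum is direct. We claim that
\begin{itemize}
\item[(a)] if $D\times x\in V_0^3$, then $x=D\zeta$ for some $\zeta$;
\item[(b)] if $D\times x\in V_1^3$, then $x\in D\zeta+V_0^3$ for some $\zeta$;
\item[(c)] if $D\zeta\in V_0^3$, then $\zeta=0$.
\end{itemize}
Part (a) follows from \eqref{eq:koszul} and directness. Part (c) follows from directness and $D_1(D_0\zeta)=D_0(D_1\zeta)$. For (b), write $(D\times x)_s=\sum_tD_t\eta_{st}$ with $\eta_{st}\in V_0$. Then $\sum_{s,t}D_sD_t\eta_{st}=0$, so $\eta_{st}=-\eta_{ts}$ by (iii). Hence $D\times x=D\times(\eta_{12},\eta_{20},\eta_{01})$, and \eqref{eq:koszul} applies.

The columns of $N_0:=A^TN$ form a basis of $V_0^\perp$, and $\bar S=N_0^TDN_0$ by \eqref{eq:slices}. By (a), a triple $\bar x$ lies in $\cK(\bar S)$ if and only if $N_0\bar x=D\zeta$ for some $\zeta$. The vectors $\zeta$ that occur form $V_1^\perp$. Thus $N_0\bar S^+=DN_1$ for a basis matrix $N_1$ of $V_1^\perp$, that is,
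\[
(\bar S^+)^TN_0^T=N_1^TD .
\]
As $N_0^T$ is onto, (b) shows that $\cK((\bar S^+)^T)=\{N_0^TD\zeta:\zeta\in\R^d\}$. This parametrization is injective by (c). So $X=N_0^TDG$ for an invertible $d\times d$ matrix $G$.

By (a) again, $Y=G^{-1}DG'$ for an invertible $G'$. Hence $Y_1Y_0^{-1}=G^{-1}D_1D_0^{-1}G$ has the eigenvectors $G^{-1}e_j$, where $e_j$ is the $j$th unit vector. Finally, $NX_0G^{-1}e_j=\delta_jNN^Ta_j=\delta_ja_j^\perp$.
\end{proof}

The scale of $a_j$ can be absorbed into $\mu$ and $v$, and this does not affect (iv). So we may regard the $a_j^\perp$ as known. Use $\R^d=V^\perp\oplus V$ to split each form, and let the subscript $[s]$ denote the part of degree $s$ in $V$. Then \eqref{eq:CT} yields
\begin{equation}\label{eq:systems}
C_{[0]}=\sum_j\delta_j(a_j^\perp)^2,\qquad
T_{[1]}=3\sum_j(a_j^\perp)^2b_j,\qquad
T_{[2]}=6\sum_ja_j^\perp b_jc_j .
\end{equation}

\begin{lemma}\label{lem:lift}
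Assume (iv). Solved in turn as linear systems for the $\delta_j$, the $b_j\in V$ and the $c_j\in V$, the equations \eqref{eq:systems} have unique solutions.
\end{lemma}

\begin{proof}
The linear relations among $a_1^\perp,\ldots,a_d^\perp$ are the vectors in $\range P$. By (iv), any $d-k$ of the $a_j^\perp$ are therefore independent. If $\sum_j\lambda_j(a_j^\perp)^2=0$, then the quadratic form $\sum_j\lambda_ja_j^2$ vanishes on $V^\perp$ and has rank at most $2k$. So at most $2k\le d-k$ of the $\lambda_j$ are nonzero, and hence all vanish. This settles the first two systems.

For the third, suppose that $\sum_ja_j^\perp\otimes b_jc_j=0$. Then $b_jc_j=\sum_iP_{ji}\psi_i$ for some $\psi_i\in\mathrm S^2(V)$. Identify $V$ with $\R^k$ through $AP$. Condition (iv) gives $c_j=0$.
\end{proof}

Now \eqref{eq:CT} gives $\cF_2$ and $\cF_3$, and the rest is a standard simultaneous diagonalization, as in \cite{HK}. The vectors $q_i=(1,\tilde\mu_i)$ form a basis of $\R\oplus V$. On this space consider
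\[
H_0=\begin{pmatrix}1&0\\0&\cF_2\end{pmatrix},\qquad
H_1=\begin{pmatrix}0&u_1^T\cF_2\\ \cF_2u_1&\cF_3(u_1)\end{pmatrix}.
\]
We have $H_0=\sum_i\omega_iq_iq_i^T$ and $H_1=\sum_i\omega_i(u_1^T\tilde\mu_i)q_iq_i^T$. So $H_1H_0^{-1}$ has the eigenvectors $q_i$, and its eigenvalues $u_1^T\tilde\mu_i$ are distinct for generic $u_1$. The weights and variances are then determined by
\begin{equation}\label{eq:last}
\sum_i\omega_iq_i=(1,0),\qquad\sum_i\omega_iv_{ij}q_i=(\delta_j,b_j).
\end{equation}

\begin{alg}\label{alg:main}
(Learning a Gaussian mixture with unknown axes.)
\begin{itemize}
\item[Input:] The moments $M_1,M_2,M_3$ and the number $r$.
\item[Step~1.] Draw independent standard normal vectors $u_1,u_2\in\R^d$ and $g\in\R^{3d}$. Let $x$ be the orthogonal projection of $g$ onto $\cK(S)$. Compute $V$ by \eqref{eq:V}.
\item[Step~2.] Form \eqref{eq:XY}. For each eigenvector $p_j$ of $Y_1Y_0^{-1}$, let $a_j^\perp$ be $NX_0p_j$ scaled to unit length.
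\item[Step~3.] Solve \eqref{eq:systems}, set $a_j=a_j^\perp+c_j$, and get $\cF_2,\cF_3$ from \eqref{eq:CT}.
\item[Step~4.] Compute the eigenvectors $(1,\tilde\mu_i)$ of $H_1H_0^{-1}$ and solve \eqref{eq:last}.
\item[Output:] The axes $a_j$, weights $\omega_i$, means $M_1+\tilde\mu_i$ and covariances $\sum_jv_{ij}a_ja_j^T$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:alg}
Let $3\le r\le(d+1)/6$. For generic $(\omega,\mu,v)$ and every invertible $A$, Algorithm~\ref{alg:main} returns the mixture \eqref{eq:model} and its axes with probability one. It uses two eigenvalue decompositions and a number of further operations that is polynomial in $d$.
\end{theorem}

\begin{proof}
The pair $(A^Tu_1,A^Tu_2)$ has a density. By Lemma~\ref{lem:generic}, conditions (i)--(iv) therefore hold almost surely, unless $(P,Q,\delta)$ lies in a proper algebraic set that does not depend on $A$. The vector $x$ has a density on $\cK(S)$. Steps 1--3 are correct by Lemmas~\ref{lem:V}--\ref{lem:lift}, and Step~4 was justified above. There are boundedly many kernels and linear systems to compute, each with $O(d^3)$ equations and $O(d^2)$ unknowns.
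\end{proof}

\section{Approximate Moments and Error Analysis}\label{sc:err}

Sample moments $\widehat M_s$ do not satisfy the rank conditions above. However, every subspace in Algorithm~\ref{alg:main} has a known dimension. The kernel $\cK(S)$ has dimension $d-6k$. The two ranges in \eqref{eq:V} have dimension $2k$. If $\Pi_0,\Pi_1$ are the orthogonal projectors onto them, then $V=\ker(2I_d-\Pi_0-\Pi_1)$ has dimension $k$. The three kernels in \eqref{eq:XY} have dimensions $d-3k$, $d$ and $d$.

For inexact input, we replace each kernel or range by the singular subspace of that dimension belonging to the smallest or largest singular values. We use orthonormal bases throughout, compress $H_0,H_1$ to $\R\oplus V$, and solve the linear systems by least squares.

\begin{theorem}\label{thm:error}
Under the assumptions of Theorem~\ref{thm:alg}, the following holds for almost every $(u_1,u_2,g)$. If $\epsilon:=\max_{s\le3}\|\widehat M_s-M_s\|$ is small enough, then the computed axes, weights, means and covariances are within $O(\epsilon)$ of the true ones, up to ordering. The constants depend only on the mixture and on $(u_1,u_2,g)$.
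\end{theorem}

\begin{proof}
A change of orthonormal bases multiplies the later matrices by orthogonal matrices and leaves the vectors $a_j^\perp$ unchanged up to sign. These signs do not affect the output. We may thus choose the bases and signs as we like.

We follow the steps in order and apply standard perturbation bounds \cite{SS}. At the exact input, each singular subspace is a kernel or a range, so it is separated from its complement by a gap in the singular values. An $O(\epsilon)$ change of the matrix moves a suitable orthonormal basis of it by $O(\epsilon)$. The matrices $Y_0$ and $H_0$ are invertible. Both eigenvalue problems have simple real eigenvalues, so their normalized eigenvectors remain real and move by $O(\epsilon)$. The systems \eqref{eq:systems} and \eqref{eq:last} have full column rank, so their least squares solutions move by $O(\epsilon)$. All other operations are smooth at the exact input.
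\end{proof}

\section{Identifiability from Higher Order Moments}\label{sc:id}

Fix $m\ge3$. Throughout this section, $d$ is sufficiently large in terms of $m$, and all constants depend only on $m$.

Let $\Theta$ be the smooth irreducible variety of complex parameters $\theta=(A,\omega,\mu,v)$. Regard the $a_j$ and $\ell_i:=\sum_j\mu_{ij}a_j$ as linear forms in $t=(t_1,\ldots,t_d)$. The moments of order at most $m$ are encoded by
\[
\Phi(\theta)=\sum_i\omega_ig_i\ \in\ R:=\C[t]/(t)^{m+1},\qquad
g_i=\exp\Big(\ell_i+\tfrac12\sum_jv_{ij}a_j^2\Big).
\]
Put $w_{ij}=\omega_iv_{ij}$ and $G_j=\sum_iw_{ij}g_i$. In the coordinates $(a,\omega,\ell,v)$, the differential of $\Phi$ is
\begin{equation}\label{eq:dPhi}
\dot\Phi=\sum_ig_i\Big(\dot\omega_i+\omega_i\dot\ell_i+\tfrac12\omega_i\sum_j\dot v_{ij}a_j^2\Big)+\sum_j\dot a_j\,a_jG_j .
\end{equation}
The last sum shows that all multiples of $a_jG_j$ by linear forms are tangent vectors. We will use this property to recognize the axes.

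For the next three lemmas, take $A=I_d$ and assume
\begin{equation}\label{eq:window}
d/6\le r\le\binom{d+m-2}{m-2}.
\end{equation}
Discarding the moments with a repeated label means passing to
\[
\bar R:=R/(t_1^2,\ldots,t_d^2).
\]
In this ring, $g_i=\prod_j(1+\mu_{ij}t_j)$, and \eqref{eq:dPhi} lies in the span $\mathcal T$ of the elements
\begin{equation}\label{eq:list}
g_i,\qquad t_jg_i,\qquad t_qt_jG_j\qquad(i\in[r],\ j,q\in[d],\ q\ne j).
\end{equation}

Let $n=\lfloor d/(6m)\rfloor$. For disjoint blocks $B_1,B_2,\ldots\subseteq[d]$ of size $n$, let $E_s$ be the algebra with basis $1$ and $t_j$, $j\in B_s$, in which all products of two variables vanish. Setting the variables outside the blocks to zero gives a ring homomorphism
\[
\pi:\bar R\to E_1\otimes\cdots\otimes E_m,\qquad\pi(g_i)=x_{i1}\otimes\cdots\otimes x_{im},
\]
where $x_{is}=1+\sum_{j\in B_s}\mu_{ij}t_j$.

\begin{lemma}\label{lem:indep}
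Let $(\mu,w)$ be generic. For each $l\in[d]$, the elements \eqref{eq:list} with $j,q\ne l$ are linearly independent modulo $t_l$. In particular, all the elements \eqref{eq:list} are linearly independent in $\bar R$.
\end{lemma}

\begin{proof}
The map $\pi$ kills $t_jg_i$ unless $j$ is in a block, and it kills $t_qt_jG_j$ unless $j,q$ are in two different blocks. It suffices to show that the images of the other elements are independent, since any $j\neq q$ other than $l$ can be placed in different blocks that avoid $l$.

Independence is an open condition, so we may specialize $w$. As $mn\le r$, there is an injection $\iota:B_1\cup\cdots\cup B_m\to[r]$. Take $G_j=g_{\iota(j)}$. The images that belong to one index $i$ are then products of the unit $\pi(g_i)$ with distinct nonzero monomials, so they are independent.

For $x_s,y_s\in E_s$, let $U(x,y)$ be spanned by the tensors obtained from $x_1\otimes\cdots\otimes x_m$ by replacing one factor with an arbitrary vector and at most one other factor $x_s$ with $y_s$. The images that belong to $i$ lie in $U(x_i,y_i)$, provided that
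\begin{equation}\label{eq:prescribe}
y_{\iota(j),s}=t_j\quad\text{for all $s$ and all } j\in B_s .
\end{equation}

When each pair $x_s,y_s$ is independent, the spaces $U(x,y)$ form one orbit of $\prod_s\mathrm{GL}(E_s)$ and have dimension $e\le m^2(n+1)$. By \eqref{eq:window}, $(r+e)e=O(d^{m-1})$, which is less than $(n+1)^m$. By Lemma~\ref{lem:translates}, the sum of the $U(x_i,y_i)$ is direct for generic vectors $x_{is},y_{is}$.

Condition \eqref{eq:prescribe} prescribes only $n$ independent vectors in each $E_s$. So it can be arranged by the group action, which preserves directness. We may then take the $x_{is}$ generic and scale them to have constant term one. This proves the lemma.
\end{proof}

The annihilator of $t_l$ in $\bar R$ is $(t_l)+(t)^m$. Let $\bar R_l$ be the quotient of $\bar R$ by this ideal.

\begin{lemma}\label{lem:support}
There is a constant $K$ such that the following holds for generic $(\mu,w)$ and all $l$. Suppose that, in $\bar R_l$,
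\begin{equation}\label{eq:relation}
\sum_{i\in I}\gamma_ig_i+\sum_{j\in J}\nu_jt_jG_j=p_1f_1+p_2f_2,
\end{equation}
where $l\notin J$, the scalars $\gamma_i,\nu_j$ are nonzero, $p_1,p_2$ are linear forms, and $f_1,f_2\in\bar R_l$. Then $|I|,|J|\le K$.
\end{lemma}

\begin{proof}
We begin with an estimate that holds for generic $\mu$ and for all $p_1,p_2$. Take blocks $B_1,\ldots,B_{m-1}$ that avoid $l$. Let $\bar E_s$ be the quotient of $E_s$ by the parts of $p_1,p_2$ supported on $B_s$. The homomorphism
\[
\bar\pi:\bar R_l\to\bar E_1\otimes\cdots\otimes\bar E_{m-1}
\]
kills $p_1$ and $p_2$. We claim that there is a constant $\varepsilon>0$ such that, for all $I'\subseteq[r]$ and $J'\subseteq B_1$,
\begin{equation}\label{eq:growth}
\dim\operatorname{span}\{\bar\pi(t_jg_i):i\in I',\,j\in J'\}\ge\varepsilon\,(|J'|-2)\,|I'| .
\end{equation}

This span is a tensor product. Its first factor has dimension at least $|J'|-2$. The second is spanned by the images of $x_{i2}\otimes\cdots\otimes x_{i,m-1}$, $i\in I'$; call its dimension $\rho$. For $0\le q\le m-2$, keep $q$ of these factors and take constant terms in the others. Before passing to the quotients, the resulting tensors have rank $\min\{|I'|,(n+1)^q\}$ as a family of vectors. The quotient map has a kernel of dimension at most $2q(n+1)^{q-1}$. Choose the largest $q\le m-2$ with $4q(n+1)^{q-1}\le|I'|$. As $n\ge4m$, we get
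\[
\rho\ge\tfrac12\min\{|I'|,(n+1)^q\}.
\]
Also $|I'|=O((n+1)^q)$, by maximality if $q<m-2$ and by \eqref{eq:window} if $q=m-2$. This proves \eqref{eq:growth}.

There are finitely many triples $(l,I,J)$. It suffices to bound those for which the variety of solutions $(\mu,w,\gamma,\nu,p_1,p_2,f_1,f_2)$ of \eqref{eq:relation} dominates the space of all $(\mu,w)$. At a generic point of a dominating component, every tangent direction in $(\mu,w)$ lifts to the variety. Differentiate \eqref{eq:relation} along such a lift. We find that each partial derivative of its left side in $(\mu,w)$ lies in $Z+(p_1,p_2)$, where
\[
Z=\operatorname{span}\{g_i,\ t_jG_j,\ t_qf_1,\ t_qf_2:\ i\in I,\ j\in J,\ q\in[d]\}.
\]
Note that $\dim Z\le|I|+3d$.

The derivative in $w_{ij}$ is $\nu_jt_jg_i$, for $i\in[r]$ and $j\in J$. Choose $B_1$ to contain $\min\{|J|,n\}$ elements of $J$. Then \eqref{eq:growth} gives
\[
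\varepsilon(\min\{|J|,n\}-2)\,r\le r+3d\le19r,
\]
so $|J|=O(1)$. Next choose blocks that also avoid $J$. For $i\in I$ and $j\in B_1$, the derivative in $\mu_{ij}$ is mapped by $\bar\pi$ to $\gamma_i\bar\pi(t_jg_i)$. Hence $\varepsilon(n-2)|I|\le|I|+3d$, and $|I|=O(1)$.
\end{proof}

Let $h_j:=\sum_iw_{ij}\ell_i/\sum_iw_{ij}$, so that $G_j$ is proportional to $1+h_j+\cdots$. For generic $(\mu,w)$ we have the following property.
\begin{itemize}
\item[(P)] Any $2K+4$ of the forms $\ell_1,\ldots,\ell_r,h_1,\ldots,h_d$ remain independent when restricted to any $2K+4$ variables.
\end{itemize}
To see this, specialize the chosen $h_j$ to distinct forms $\ell_i$ that were not chosen. This is possible since $r\ge d/6\ge2K+4$.

\begin{lemma}\label{lem:factor}
Let $(\mu,w)$ be generic. Let $a\ne0$ be a linear form, and let $f\in\bar R$ have a nonzero constant term. If $t_laf\in\mathcal T$ for all $l$, then $a$ is proportional to a variable $t_j$ or to a difference $\ell_i-\ell_{i'}$.
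\end{lemma}

\begin{proof}
Fix $l$. By Lemma~\ref{lem:indep}, the expansion of $t_laf$ uses only those elements \eqref{eq:list} with $l\in\{j,q\}$. Cancelling $t_l$, we obtain
\[
af=\lambda G_l+\sum_{i\in I}\gamma_ig_i+\sum_{j\in J}\nu_jt_jG_j\quad\text{in }\bar R_l,
\]
where $\lambda$ is a linear form, $l\notin J$, and the $\gamma_i,\nu_j$ are nonzero. Lemma~\ref{lem:support}, with $(p_1,p_2)=(a,\lambda)$, gives $|I|,|J|\le K$. Rescale so that $f=1+h+\cdots$ and $G_j=1+h_j+\cdots$. Since $m\ge3$, we may compare the terms of degrees $0,1,2$. This gives $\sum_i\gamma_i=0$ and
\begin{align}
a&=\lambda+\sum_i\gamma_i\ell_i+\sum_j\nu_jt_j,\label{eq:deg1}\\
ah&=\lambda h_l+\tfrac12\sum_i\gamma_i\ell_i^2+\sum_j\nu_jt_jh_j .\label{eq:deg2}
\end{align}

We need two facts about quadratic forms modulo the squares of the variables. First, split the variables into two halves, and call the coefficient matrix of the products across the split the \emph{mixed block}. A product of two linear forms has a mixed block of rank at most two. Second, a linear form $p$ with at least three nonzero coefficients can be cancelled from $pp'=0$, where $p'$ is linear. Indeed, the equations $p_jp'_q+p_qp'_j=0$ for $j\ne q$ force $p'=0$.

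\emph{We first show that $\lambda=0$ in $\bar R_l$.} Take $l'\ne l$, subtract the equations for $l'$ from those for $l$, and work modulo $t_l,t_{l'}$. We get
\begin{align*}
0&=\lambda-\lambda'+\sum_i\tilde\gamma_i\ell_i+\sum_{j\in\tilde J}\tilde\nu_jt_j,\\
0&=\lambda h_l-\lambda'h_{l'}+\tfrac12\sum_i\tilde\gamma_i\ell_i^2+\sum_{j\in\tilde J}\tilde\nu_jt_jh_j,
\end{align*}
where $l,l'\notin\tilde J$ and each sum has at most $2K$ terms. In the second equation, set $t_j=0$ for $j\in\tilde J$. Take the mixed block in the remaining variables, and pass to the quotient by $h_l,h_{l'}$ on both sides. By (P), the $\ell_i$ involved stay independent, so all $\tilde\gamma_i$ vanish. Eliminating $\lambda'$ now gives
\[
\lambda(h_l-h_{l'})+\sum_{j\in\tilde J}\tilde\nu_jt_j(h_j-h_{l'})=0 .
\]
Cancelling $h_l-h_{l'}$ on the variables outside $\tilde J$ shows that $\lambda=\sum_{j\in\tilde J}\lambda_jt_j$. The terms containing $t_j$ then give
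\[
\lambda_j(h_l-h_{l'})+\tilde\nu_j(h_j-h_{l'})=0
\]
on the variables outside $\tilde J\cup\{l,l'\}$. So $\lambda_j=0$ by (P). Thus $\lambda$ vanishes modulo $t_l,t_{l'}$ for every $l'\neq l$, and hence modulo $t_l$.

\emph{Next we determine $I$ and $J$.} Let $O$ be the set of variables outside $J\cup\{l\}$. On $O$, the right side of \eqref{eq:deg2} has a mixed block of rank $|I|$, by (P). So $|I|\le2$, and $|I|\ne1$ because $\sum_i\gamma_i=0$.

\textbf{Case 1:} $I=\emptyset$. Here $a=\sum_j\nu_jt_j$. For $j\in J$, the terms of \eqref{eq:deg2} containing $t_j$ give $h=h_j$ on $O$. By (P), $|J|\le1$.

\textbf{Case 2:} $I=\{i,i'\}$. On $O$ we have $a=\gamma_i(\ell_i-\ell_{i'})$, and cancelling $a$ in \eqref{eq:deg2} gives $h=(\ell_i+\ell_{i'})/2$. If $j\in J$, the terms containing $t_j$ show that $\nu_jh_j$ is a combination of $\ell_i,\ell_{i'}$ on $O$. This contradicts (P), so $J=\emptyset$.

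Thus, modulo each $t_l$, the form $a$ is a multiple of a variable or a nonzero multiple of a difference. Suppose that Case~1 occurs for some $l$. Then $a$ has at most two nonzero coefficients, so Case~2 never occurs. Taking $l$ outside the support of $a$ shows that $a$ is proportional to a variable. Otherwise, Case~2 occurs for $l=1$ and $l=2$. The two multiples of differences agree on $d-2$ variables, so they are equal by (P), and $a$ equals both.
\end{proof}

\begin{theorem}\label{thm:transfer}
For every $m\ge3$ there is $d_0(m)$ such that the following holds for $d\ge d_0(m)$ and $r\ge3$. Suppose that the differential of $\Phi$ in $(\omega,\mu,v)$, with $A$ fixed, is generically injective. Then, for generic $(\omega,\mu,v)$ and every invertible $A$, every mixture \eqref{eq:model} with $r$ components and the same moments $M_1,\ldots,M_m$ has the same axes.

Consequently, for $d\ge d_0(m)$ and $r\ge3$, a generic mixture is identifiable from $M_1,\ldots,M_m$ with unknown axes if and only if it is identifiable from them with known axes.
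\end{theorem}

\begin{proof}
The conclusion is invariant under linear changes of coordinates, so it suffices to prove it for generic $\theta$.

Rescaling the $a_j$, with the compensating change of $\mu$ and $v$, is a free action of $(\C^*)^d$ that preserves $\Phi$. In both cases below we show that
\begin{equation}\label{eq:dim}
\dim\overline{\Phi(\Theta)}=\dim\Theta-d .
\end{equation}
A proper closed invariant subset of $\Theta$ then has an image of smaller dimension. Hence \emph{a generic property that is invariant under rescaling holds at every point of a generic fiber of $\Phi$.}

\textbf{Case 1:} $r\le(d+1)/6$. By Theorem~\ref{thm:alg}, two generic real parameters with the same moments differ only by rescaling and relabeling. The constant rank theorem gives \eqref{eq:dim}. So Theorem~\ref{thm:alg} applies to every mixture in a generic fiber, and all of these have the same axes.

\textbf{Case 2:} $r>(d+1)/6$. The derivatives of $\Phi$ in $v_{11},\ldots,v_{r1}$ are independent and lie in $a_1^2R$, which has dimension $\binom{d+m-2}{m-2}$. So \eqref{eq:window} holds. Let $\theta$ be generic, and choose coordinates so that $A=I_d$. If \eqref{eq:dPhi} vanishes, then each $\dot a_j$ is a multiple of $t_j$, by Lemma~\ref{lem:indep}. After subtracting an infinitesimal rescaling we have $\dot a=0$, and the hypothesis shows that the remaining variations vanish. This proves \eqref{eq:dim}.

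The image of the differential at $\theta$ is the whole tangent space of $\overline{\Phi(\Theta)}$ at $\Phi(\theta)$. It therefore contains the image of the differential at every $\theta'$ in the same fiber. By \eqref{eq:dPhi}, we get $t_la_j'G_j'\in\mathcal T$ for all $j,l$. The constant term of $G_j'$ is nonzero, since this is a generic property. Let $\mathcal A$ be the set of all axes of all points of the fiber. By Lemma~\ref{lem:factor}, $\mathcal A$ consists of the axes of $\theta$ and possibly some of the lines $\C(\ell_i-\ell_{i'})$.

The condition $\C(\ell_i-\ell_{i'})\in\mathcal A$ is constructible in $\theta$, so it either holds generically or fails generically. Relabeling the components shows that the outcome is the same for all pairs $i\ne i'$. Thus $\mathcal A$ contains all the differences or none of them.

Since $r\ge3$, each difference lies in the span of two others:
\[
\ell_i-\ell_{i'}=(\ell_i-\ell_{i''})+(\ell_{i''}-\ell_{i'}).
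\]
On the other hand, no $t_j$ lies in the span of two other members of $\mathcal A$. Otherwise a nontrivial combination of at most four $\ell_i$ would involve at most two variables, contrary to (P). Therefore the axes of $\theta$ are exactly the members of $\mathcal A$ that do not lie in the span of two other members.

This description holds for generic $\theta$, hence at every point of a generic fiber. Since $\mathcal A$ depends only on the fiber, all these points have the same axes.

For the last assertion, generic identifiability with known axes implies the hypothesis, by the constant rank theorem. The first assertion then gives identifiability with unknown axes. The converse is immediate.
\end{proof}

\begin{theorem}\label{thm:range}
Fix $m\ge3$ and let $d$ be sufficiently large. Let $(\omega,\mu,v)$ be generic and let $A$ be any invertible matrix. The mixture \eqref{eq:model} is identifiable with unknown axes from $M_1,\ldots,M_m$ if
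\[
3\le r\le\sum_{s=0}^{m-2}\binom ds ,
\]
and it is not identifiable if $r>\binom{d+m-2}{m-2}$. For $m=3$, it is identifiable with unknown axes if and only if $r\le d+1$ and $r\ne2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:transfer}, for the first statement we may assume that $A=I_d$ is known. As in \cite{GNY24}, we determine the means first and the variances afterwards.

Partition $[d]$ into $m$ blocks $B_s$ whose sizes differ by at most one. By \eqref{eq:offdiag}, the moments determine the tensor $\sum_i\omega_i\bigotimes_s(1,(\mu_{ij})_{j\in B_s})$. Up to scale, this is a generic sum of $r$ rank one tensors. By \cite[Theorem~4.8]{BC}, such a sum in $\C^{n_1}\otimes\cdots\otimes\C^{n_m}$ determines its summands whenever
\[
r+1\le n_1\cdots n_m/e-e,\qquad e=n_1+\cdots+n_m-m+1 .
\]
Here $e=d+1$, and the bound has order $d^{m-1}$. So the $\omega_i$ and $\mu_i$ are determined.

Write $z^J=\prod_{q\in J}z_q$. For $j\notin J$ we have
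\begin{align*}
\mathbb{E}[z_j^2z^J]&=\textstyle\sum_i\omega_i(\mu_{ij}^2+v_{ij})\mu_i^J,\\
\mathbb{E}[z_j^3z^J]&=\textstyle\sum_i\omega_i(\mu_{ij}^3+3\mu_{ij}v_{ij})\mu_i^J .
\end{align*}
Together these give $\sum_i\omega_iv_{ij}\mu_i^J$ for every $J\subseteq[d]$ with $|J|\le m-2$, whether or not $j\in J$. There are at least $r$ such monomials, so the $v_{ij}$ are determined.

Suppose that $r>\binom{d+m-2}{m-2}$. The derivatives in $v_{11},\ldots,v_{r1}$ lie in $a_1^2R$ and are dependent; a similar count appears in \cite[Theorem~25]{AKS}. By the constant rank theorem, a generic mixture lies on a curve of mixtures with the same axes and moments.

For $m=3$ both bounds equal $d+1$, and $r=1$ is trivial. For $r=2$, put $\Delta=A(\mu_1-\mu_2)$. As forms,
\begin{align*}
C&=\omega_1\Sigma_1+\omega_2\Sigma_2+\omega_1\omega_2\Delta^2,\\
T&=\omega_1\omega_2\Delta\big((\omega_2-\omega_1)\Delta^2+3(\Sigma_1-\Sigma_2)\big).
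\end{align*}
Perturb the weights, keep $M_1$ and $\Delta$, and solve for $\Sigma_1,\Sigma_2$ so that $C$ and $T$ are unchanged. The new matrices are positive definite. Any two positive definite matrices are simultaneously diagonalizable by congruence, so the new mixture again has the form \eqref{eq:model}.
\end{proof}

\begin{remark}\label{rem:last}
Common axes are essential at order three. For $r\ge3$ and a small linear form $\lambda$, add
\[
\lambda(\ell_2-\ell_3)/\omega_1,\qquad\lambda(\ell_3-\ell_1)/\omega_2,\qquad\lambda(\ell_1-\ell_2)/\omega_3
\]
to $\Sigma_1,\Sigma_2,\Sigma_3$. This changes neither $\sum_i\omega_i\Sigma_i$ nor $\sum_i\omega_i\ell_i\Sigma_i$, so it preserves $M_1,M_2,M_3$.

A lower bound on $d$ is also needed in Theorem~\ref{thm:range}. For $d=12$ and $r=13$, the model has $456$ parameters modulo rescaling, but there are only $454$ moments of orders one to three.
\end{remark}

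\section{Conclusion}

The coordinate system of a diagonal Gaussian mixture can be recovered from its moments. For a generic mixture with at least three components in large dimension, hiding the axes does not reduce the number of components that can be identified at any fixed order. Up to $(d+1)/6$ components can be computed from three moments by linear algebra.

Several questions remain open. We do not know a polynomial time algorithm at order three for $(d+1)/6<r\le d+1$, or one that matches the ranks of \cite{GNY24} at higher orders with unknown axes. We have not determined the smallest valid $d_0(m)$. Finally, Theorem~\ref{thm:error} is a local statement and gives no polynomial bound on the sample size. The conditioning and the numerical behavior of Algorithm~\ref{alg:main} remain to be studied.

\end{document}
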